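# Spatial clustering by minimization of the mixing entropy criterion: infinite order and the exponent 4/3

Claude

*Autonomous unpublished manuscript*

**Abstract.** When labels are modelled as independent, the mixing entropy criterion selects a finite number of clusters without any penalty. We study this criterion on $\mathbb Z^d$, $d\ge2$, when the labels are modelled by an arbitrary homogeneous nearest-neighbour Markov field with $r$ states. The component densities form a compact family, bounded above and below. For stationary observations that satisfy a Gaussian concentration inequality, we prove that the relative entropic order is either one or infinite. We then determine how fast the optimal criterion approaches its limit as $r$ grows, for i.i.d. observations whose best approximating mixture is finite and strictly better than any single component. Up to constants in the exponent, the gap is $\exp(-(\log r)^{4/3})$ in the plane and $\exp(-(\log r)^d)$ in dimension $d\ge3$. The planar exponent is that of the correlation length of the random field Ising model. In this i.i.d. setting, the asymptotic excess cross entropy of the mixture fitted by hard classification therefore decays faster than any power of $r$.

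**Keywords:** Entropy, Clustering, Markov random fields, Order selection, Classification likelihood, Rate-distortion theory

## 1 Introduction

The classification likelihood is maximized jointly over the parameters and the labels of a mixture. It underlies the CEM algorithm (Celeux and Govaert, 1992), the ICL criterion (Biernacki et al., 2000) and cross-entropy clustering (Tabor and Spurek, 2014). Its parameter estimates are biased (Bryant and Williamson, 1978). In return, it tends to choose the number of clusters by itself (Biernacki and Govaert, 1997). Dumont (2022) explained this second feature by writing the criterion as a *mixing entropy*. For i.i.d. observations and densities bounded above and below, he proved that its minimum stops decreasing after a finite number of states, the *relative entropic order*. He proposed dependent data as a next case to study.

For images and other lattice data, the labels are modelled by a Markov random field, and joint maximization is a classical approach (Besag, 1986; Lakshmanan and Derin, 1989). For chains it is called Viterbi training. Merhav and Ephraim (1991) compared it with maximum likelihood, Lember and Koloydenko (2008) studied its bias, and Allahverdyan and Galstyan (2011) found on a solvable model that it favours sparse solutions. In information theory, the corresponding problem is trellis source coding (Viterbi and Omura, 1974; Zhou and Zhang, 2002). These four lines of work concern $d=1$, which we do not treat. For $d\ge2$ we know of no earlier result on how the optimal criterion depends on the number of states.

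We show that the automatic selection of the order does not survive in the spatial setting. For bounded compact families and stationary observations with Gaussian concentration, the order is infinite unless one state is already optimal. Our main result gives the size of the gap to the limit for i.i.d. observations with a finite, nontrivial optimal mixture:
$$
\log\frac1{\text{gap with } r \text{ states}}\ \asymp\ \begin{cases}(\log r)^{4/3},& d=2,\\ (\log r)^{d},& d\ge3.\end{cases}
$$
No model does better, and homogeneous nearest-neighbour models attain these rates.

Both rates come from the fact that the labels in a region $A$ interact with the outside through about $|\partial A|\log r$ nats. A cube whose side is much larger than $\log r$ has more useful labellings than boundary conditions, which creates local ambiguities. This gives the exponent $d$, by an argument related to the bound of Bravyi et al. (2010) for local codes. In the plane a stronger obstruction appears: the random fluctuations of the log-likelihood of some regions exceed what their boundary can carry. This is the mechanism of Imry and Ma (1975) and Aizenman and Wehr (1990), and we quantify it with the estimate of Leighton and Shor (1989), in the form given by Ding and Wirth (2023). The matching models are sets of Wang tiles obtained by random binning (Slepian and Wolf, 1973). Their second moment is an Ising partition function, as for the random tensor networks of Hayden et al. (2016). Here, however, the same tile set must serve at every location, and it must be checkable with few states per site.

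Section 2 defines the criterion and identifies its limit. Section 3 proves that the order is one or infinite and states the main theorem. Section 4 draws consequences for estimation and for lossy compression, and gives the Gaussian estimate that we need. The main theorem is proved in Sections 5 and 6.

## 2 Main setting and spatial mixing entropy

### 2.1 Basic definitions and general assumptions

Fix $d\ge2$ and let $\Lambda_n=\{1,\dots,n\}^d$. The observations $(Z_v)_{v\in\mathbb Z^d}$ take values in a measurable space $\mathsf Z$ and have common marginal $P^\star$. Let $\{g_\theta,\ \theta\in\Theta\}$ be a family of densities on $\mathsf Z$, and write $H(P\|g)=-\mathbb E_P\log g$. For a probability $\pi$ on $\Theta^\Lambda$, put $g_\pi(z)=\int\prod_{v\in\Lambda}g_{\theta_v}(z_v)\,\mathrm d\pi(\theta)$. The letters $c$ and $K$ denote positive constants that may change from line to line. They depend only on $d$, the family and the law of $Z$.

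**A1** $\Theta$ is a compact metric space, $\theta\mapsto g_\theta$ is continuous for the uniform norm, and $1/C\le g_\theta\le C$ for some $C>1$.

**A2** The field $Z$ is stationary. There is $\sigma>0$ such that, for every finite $\Lambda$, every real $t$ and every function $F$ of $Z_\Lambda$ that changes by at most $1$ when one coordinate changes,
$$\log\mathbb E\,e^{t(F-\mathbb EF)}\le\sigma^2t^2|\Lambda|/2 .$$

Define
$$
\mathbb H_1=\min_\theta H(P^\star\|g_\theta),\qquad \mathbb H_\infty=\inf_n\ \inf_\pi\ -n^{-d}\,\mathbb E\log g_\pi(Z_{\Lambda_n}),\qquad \Delta=\mathbb H_1-\mathbb H_\infty\ge0 .
$$
We will also consider the following assumptions.

**A3** $\Delta>0$.

**A4** The $Z_v$ are independent.

Under A1 and A4, let $\pi^\star$ minimize $H(P^\star\|g_\pi)$ over probabilities on $\Theta$, and put $f_\theta=g_\theta/g_{\pi^\star}$. Differentiating in the direction of a Dirac mass gives the usual optimality condition (Lindsay, 1983):
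$$
\mathbb Ef_\theta(Z_0)\le1\quad\text{for all }\theta,\qquad\text{with equality }\pi^\star\text{-almost everywhere.}\tag{2.1}
$$
By Jensen's inequality, $\mathbb H_\infty=H(P^\star\|g_{\pi^\star})$. Hence $\mathbb E\log f_\theta(Z_0)\le-\Delta$ for all $\theta$.

**A5** The minimizer $\pi^\star$ can be chosen with finite support.

**Remark 2.1.**
1. A2 holds for i.i.d. observations. It also holds for a hidden Markov field whose finite-state, homogeneous hidden layer satisfies Dobrushin's uniqueness condition: condition on that layer and apply the inequality of Külske (2003).
2. If such a field has its emission densities in the family, then $\mathbb H_\infty$ is the entropy rate of $Z$. In that case A3 holds unless $Z$ is i.i.d. with a density in the family.
3. For i.i.d. observations, A3 and A5 hold whenever $P^\star$ is a finite mixture of the $g_\theta$ and is not itself one of them.

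### 2.2 Spatial mixing entropy criterion

A *model of order $r$* is a triple $\omega=(\nu,\psi,\theta)$, where $\nu$ is a positive vector of size $r$, $\psi=(\psi_1,\dots,\psi_d)$ consists of positive $r\times r$ matrices, and $\theta\in\Theta^r$. It defines a Markov field on $\{1,\dots,r\}^{\Lambda_n}$,
$$
\mu_n(x)=\frac1{\mathcal Z_n}\prod_{v\in\Lambda_n}\nu(x_v)\ \prod_{i=1}^d\ \prod_{v,\,v+e_i\in\Lambda_n}\psi_i(x_v,x_{v+e_i}),
$$
and a complete log-likelihood
$$
\ell_n(x,\omega)=\log\mu_n(x)+\sum_{v\in\Lambda_n}\log g_{\theta_{x_v}}(Z_v).
$$
The empirical and expected *spatial mixing entropies* are
$$
\mathbb H^n_r=-n^{-d}\sup_\omega\max_x\ell_n(x,\omega),\qquad \mathbb H(n,\omega)=-n^{-d}\,\mathbb E\max_x\ell_n(x,\omega).
$$
We write $\mathbb H_r^-$ and $\mathbb H_r^+$ for the lower and upper limits, as $n\to\infty$, of $\inf_\omega\mathbb H(n,\omega)$ over models of order $r$.

**Remark 2.2.**
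1. If $\psi\equiv1$ is imposed, $\mathbb H^n_r$ is the minimum empirical mixing entropy of Dumont (2022). As in that paper, several states may share an emission parameter.
2. By continuity, allowing zero entries in $\nu$ and $\psi$, with $\mathcal Z_n>0$, changes none of these infima. In particular they are nonincreasing in $r$.

**Proposition 2.3.** *Under A1–A2, for each $r$, $\mathbb H_r^n-\inf_\omega\mathbb H(n,\omega)\to0$ almost surely.*

*Proof.* The probability $\mu_n(x)$ depends on $x$ only through the counts of states and of neighbouring pairs in each direction. There are at most $(n^d+1)^{r+dr^2}$ count vectors. For each of them, choose $(\nu,\psi)$ that maximizes $\mu_n(x)$ up to a factor $2$. Combine these choices with a finite $\delta$-net of $\{\log g_\theta\}$ for the uniform norm. We obtain a deterministic set $\Omega_{n,\delta}$ of models, of size polynomial in $n$, with the following property. For every $(x,\omega)$, some $\omega'\in\Omega_{n,\delta}$ satisfies
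$$
\mu'_n(x)\ge\mu_n(x)/2,\qquad \max_a\|\log g_{\theta'_a}-\log g_{\theta_a}\|_\infty\le\delta.\tag{2.2}
$$
For a fixed model, $\max_x\ell_n$ changes by at most $2\log C$ when one observation changes. By A2, it deviates from its mean by $\delta n^d$ with probability at most $2e^{-c\delta^2n^d}$. Apply the Borel–Cantelli lemma to the models in $\Omega_{n,\delta}$ and to one near-minimizer of $\mathbb H(n,\cdot)$, then let $\delta\to0$. ∎

**Proposition 2.4.** *Under A1–A2, $\mathbb H(n,\omega)\ge\mathbb H_\infty$ for all $n$ and $\omega$, and $\mathbb H^+_r\to\mathbb H_\infty$ as $r\to\infty$.*

*Proof.* The first claim holds because $\sum_xe^{\ell_n(x,\omega)}$ is a mixture density $g_\pi(Z_{\Lambda_n})$.

The second is a version of Shannon's random coding argument. Fix $m\ge2$, $V=m^d$ and a probability $\pi$ on $\Theta^{\Lambda_m}$. Draw $\theta^1,\theta^2,\dots$ independently from $\pi$, and let $w_i$ be probabilities proportional to $i^{-1}(1+\log i)^{-2}$. For fixed $z$, the ratios $R_i=\prod_vg_{\theta^i_v}(z_v)/g_\pi(z)$ have mean $1$ and are at most $C^{2V}$. Since $\int_{1/2}^{C^{2V}}\mathbb P(R_1\ge t)\,\mathrm dt\ge1/2$, some $t\le C^{2V}$ satisfies $t\,\mathbb P(R_1\ge t)\ge1/(KV)$. The first index $i$ with $R_i\ge t$ therefore has mean at most $KVt$. As $i\mapsto-\log w_i$ is concave,
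$$\mathbb E\log\sup_iw_iR_i\ge-K\log V.$$
Integrate in $z$ and use monotone convergence. Some finite list $\theta^1,\dots,\theta^k$ then satisfies
$$
\mathbb E\log\max_{i\le k}\ w_i\prod_{v\in\Lambda_m}g_{\theta^i_v}(Z_v)\ \ge\ \mathbb E\log g_\pi(Z_{\Lambda_m})-K\log V .
$$

Take as states the pairs (position modulo $m$, index $i\le k$), with weight $w_i^{1/V}$ and the emission parameter that $\theta^i$ assigns to that position. Require positions to be consistent, and neighbours in the same cube to have the same index. Then $\log\mathcal Z_n\le O(n^{d-1})$, so
$$\limsup_n\mathbb H(n,\omega)\le V^{-1}\big(-\mathbb E\log g_\pi(Z_{\Lambda_m})+K\log V\big).$$
Replacing $\pi$ by a product of copies of itself makes $V$ arbitrarily large without changing the first term. Taking the infimum over $m$ and $\pi$ concludes the proof. ∎

## 3 Relative entropic order

The *spatial relative entropic order* is the least $r$ such that $\mathbb H^+_r=\mathbb H_\infty$. It is infinite if there is no such $r$.

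**Theorem 3.1.** *Assume A1–A2. If $\Delta=0$, the order is one. If $\Delta>0$, the order is infinite, and for all $r\ge2$,*
$$\mathbb H^-_r-\mathbb H_\infty\ge\exp\big(-K(\log r)^d\big).$$

*Proof.* The first claim is clear. Suppose that $\Delta>0$. Fix $n$ and $\omega$, and put $\varepsilon=\mathbb H(n,\omega)-\mathbb H_\infty$. We may assume $\varepsilon\le\Delta/2$. Let $\widehat X$ be the lexicographically first maximizer of $\ell_n(\cdot,\omega)$, and let $H(\widehat X)$ be its Shannon entropy.

*The optimal labelling has positive entropy.* Let $F_x=\sum_v\log g_{\theta_{x_v}}(Z_v)+n^d\mathbb H_1$. Then $\mathbb EF_x\le0$ for each fixed $x$. On the other hand, $\mathbb EF_{\widehat X}\ge n^d\Delta/2$ because $\mu_n\le1$. Put $s=2\sigma\log C$. By Jensen's inequality and A2, for $t>0$,
$$
t\,\mathbb EF_{\widehat X}-H(\widehat X)\le\log\sum_x\mathbb P(\widehat X=x)\,\mathbb Ee^{tF_x}\le s^2t^2n^d/2 .
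$$
Hence $H(\widehat X)\ge an^d$, where $a=\Delta^2/(8s^2)$.

*Positive entropy forces a gap.* Let $S$ be the set of sites of $\Lambda_n$ that have a coordinate divisible by $m+1$. Then $|S|\le dn^d/m$, and the complement of $S$ consists of boxes $B_j$ with at most $m^d$ sites each. Under $\mu_n$, the labels in these boxes are independent given $x_S$. Put $p_j=\mu_n(\widehat X_{B_j}\mid\widehat X_S)$ and $\gamma=C^{-2m^d}$. Relabelling one box multiplies the emission likelihood by at least $\gamma$. Summing only over labellings that agree with $\widehat X$ on $S$ gives
$$
\log\sum_xe^{\ell_n(x,\omega)}-\ell_n(\widehat X,\omega)\ \ge\ \sum_j\log\Big(1-\gamma+\frac\gamma{p_j}\Big)\ \ge\ \gamma\sum_j\log\frac1{p_j}.
$$
The expectation of the left side is at most $\varepsilon n^d$, by the definition of $\mathbb H_\infty$. The expectation of the last sum is a conditional cross entropy, so it is at least $H(\widehat X\mid\widehat X_S)\ge H(\widehat X)-|S|\log r$. With $m=\lceil2d\log r/a\rceil$, we get $\varepsilon\ge aC^{-2m^d}/2$. ∎

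**Corollary 3.2.** *Assume A1–A3. Let $\mathrm{pen}(n,r)\ge0$ tend to $0$ as $n\to\infty$ for each fixed $r$. Any minimizer $r^n$ of $\mathbb H_r^n+\mathrm{pen}(n,r)$ over $r\le n^d$ tends to infinity almost surely.*

*Proof.* Given $r_0$, Theorem 3.1 and Proposition 2.4 provide $r_1$ with $\mathbb H^+_{r_1}<\mathbb H^-_{r_0}$. By Proposition 2.3, $r_1$ is eventually preferred to every $r\le r_0$. ∎

This covers the unpenalized criterion, and also a BIC penalty added to the maximized complete likelihood.

We now state the main result. Put
$$\alpha_2=4/3,\qquad \alpha_d=d\quad\text{for }d\ge3 .$$

**Theorem 3.3.** *Assume A1–A5. There are $c,K>0$ such that, for all $r\ge2$,*
$$
\exp\big(-K(\log r)^{\alpha_d}\big)\ \le\ \mathbb H^-_r-\mathbb H_\infty\ \le\ \mathbb H^+_r-\mathbb H_\infty\ \le\ K\exp\big(-c(\log r)^{\alpha_d}\big).
$$
*The lower bound does not require A5.*

For $d\ge3$, the lower bound is Theorem 3.1. For $d=2$, it is proved in Section 5. The upper bound is proved in Section 6.

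**Remark 3.4.** The theorem concerns the global optimum over all nearest-neighbour potentials. For a restricted family, such as Potts models, only the lower bound applies. We do not determine the optimal constants in the exponents, nor the rate for dependent observations.

## 4 Connections with classical frameworks

### 4.1 Bias of the complete likelihood

The loss of a finite order is compensated by the disappearance of the bias. Let $(\widehat x,\widehat\omega)$ maximize $\ell_n$ over labellings and models of order $r$, up to an error $o(n^d)$. Define the fitted mixing distribution
$$\widehat\pi_n=n^{-d}\sum_v\delta_{\widehat\theta_{\widehat x_v}}.$$

**Proposition 4.1.** *Assume A1–A5. Almost surely, every weak limit point $\pi_0$ of $(\widehat\pi_n)$ satisfies*
$$H(P^\star\|g_{\pi_0})-H(P^\star\|g_{\pi^\star})\le K\exp\big(-c(\log r)^{\alpha_d}\big).$$

*Proof.* Fix a probability $\pi$ on $\Theta$ and put $k(\theta)=\mathbb E[g_\theta(Z_0)/g_\pi(Z_0)]$. For each model,
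$$\mathbb E\sum_x\frac{e^{\ell_n(x,\omega)}}{\prod_vg_\pi(Z_v)\,k(\theta_{x_v})}=1.$$
Apply Markov's inequality to the models in $\Omega_{n,\delta}$, then the Borel–Cantelli lemma and (2.2). Almost surely, for large $n$ and all $(x,\omega)$,
$$\ell_n(x,\omega)\le\sum_v\log g_\pi(Z_v)+\sum_v\log k(\theta_{x_v})+4\delta n^d .$$
Take $(x,\omega)=(\widehat x,\widehat\omega)$, use Jensen's inequality and Proposition 2.3, and let $\delta\to0$. This gives
$$H(P^\star\|g_\pi)-\log\mathbb E[g_{\pi_0}(Z_0)/g_\pi(Z_0)]\le\mathbb H^+_r.$$
Almost surely this holds for all $\pi$ in a countable dense set. Letting $\pi\to\pi_0$ yields $H(P^\star\|g_{\pi_0})\le\mathbb H_r^+$, and Theorem 3.3 concludes. ∎

When $P^\star$ is a finite mixture from the family, the left side is the Kullback–Leibler divergence from the true mixture to the fitted one.

### 4.2 Connection with lossy compression

Our proofs do not use the normalization of $g_\theta$. We may thus take $\mathsf Z$ and $\Theta$ finite and $g_\theta(z)=e^{-s\,\mathrm{dist}(z,\theta)}$, for a finite distortion measure and a slope $s>0$. Then $\mathbb H(n,\omega)$ is the least value of rate plus $s$ times distortion for the code with ideal lengths $-\log\mu_n(x)$. For an i.i.d. source, $\mathbb H_\infty=\min_D\{R(D)+sD\}$, where $R$ is the rate-distortion function (Berger, 1971). A1 and A5 are automatic, and A3 says that this minimum is not attained at rate zero.

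Theorem 3.3 therefore gives the optimal redundancy of variable-length lossy codes defined by a nearest-neighbour field with $r$ states. These are the $d$-dimensional analogues of entropy-coded trellis codes. The simplest example is a fair binary source with Hamming distortion, at any slope $s>0$.

### 4.3 Connection with the random field Ising model

For a finite set $A\subset\mathbb Z^d$, let $\partial A$ be the set of edges of $\mathbb Z^d$ with exactly one endpoint in $A$. It determines $A$. For $a\in\mathbb R^{\Lambda_M}$, put
$$\|a\|_M=\max_{\emptyset\ne A\subset\Lambda_M}\frac{|\sum_{w\in A}a_w|}{|\partial A|}.$$
We have $|A|\le|\partial A|^2$, so this norm is $1$-Lipschitz for the Euclidean norm. We also have $|A|\le M|\partial A|$ for $A\subset\Lambda_M$.

Let $\Gamma=(\Gamma_w)$ be i.i.d. standard Gaussian variables. We use the following published result.

> **Theorem** (Ding and Wirth, 2023; see also Leighton and Shor, 1989). For $k\ge3$, the expected maximum of $\sum_{w\in A}\Gamma_w/|\partial A|$ over connected sets $A\subset\{-k,\dots,k\}^2$ containing the origin lies between $c(\log k)^{3/4}$ and $K(\log k)^{3/4}$.

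The case $d\ge3$ of the next lemma is a simple form of an estimate of Fisher et al. (1984).

**Lemma 4.2.** *For large $M$, $\mathbb E\|\Gamma\|_M\le K(\log M)^{d/(2\alpha_d)}$. If $d=2$, then also $\mathbb E\|\Gamma\|_M\ge c(\log M)^{3/4}$.*

*Proof.* Let $d=2$. The lower bound follows directly from the theorem. For the upper bound, boundary sizes add over connected components, so the maximum is attained at a connected set. Thus $\|\Gamma\|_M$ is at most the largest of $2M^2$ copies of the variable in the theorem, with $k=M$, one for each root and each sign. By Gaussian concentration, taking this maximum adds at most $K\sqrt{\log M}$ to the mean.

Let $d\ge3$. By monotonicity we may take $M=2^L$. Let $E_k$ denote averaging over dyadic cubes of side $2^k$, and put $T=\max_{k\le L}2^{kd/2}\|E_k\Gamma\|_\infty$. This is a maximum of at most $2M^d$ absolute values of standard Gaussians, so $\mathbb ET\le K\sqrt{\log M}$. Write
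$$\sum_{w\in A}\Gamma_w=\sum_{k<L}\big\langle E_k\Gamma,(E_k-E_{k+1})\mathbf 1_A\big\rangle+\langle E_L\Gamma,\mathbf 1_A\rangle .$$
The $\ell^1$ Poincaré inequality in each dyadic cube gives $\|(E_k-E_{k+1})\mathbf 1_A\|_1\le K2^k|\partial A|$. Also $|A|\le2^L|\partial A|$. Hence $\|\Gamma\|_M\le KT\sum_k2^{k(1-d/2)}\le KT$. ∎

## 5 Proof of the lower bound of Theorem 3.3 in the plane

Let $d=2$. Put $\kappa_\theta=\mathbb Ef_\theta(Z_0)\le1$ and $\bar f_\theta=f_\theta/\kappa_\theta$. Call $\theta$ *regular* if $\log(1/\kappa_\theta)\le\Delta/2$. For regular $\theta$, the variable $Y=\log\bar f_\theta(Z_0)$ is uniformly bounded, with $\mathbb Ee^Y=1$ and $\mathbb EY\le-\Delta/2$. Therefore $\Delta/2\le\log\mathbb Ee^{Y-\mathbb EY}\le K\operatorname{Var}Y$. Since $\bar f_\theta$ is bounded below,
$$
\operatorname{Var}_{\bar f_\theta P^\star}(\log\bar f_\theta)\ge c\qquad\text{for every regular }\theta.\tag{5.1}
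$$

Set
$$M=\big\lceil\exp\big(K_1(\log r)^{4/3}\big)\big\rceil,\qquad b=M^3,\qquad m=Mb,$$
where $K_1$ is a large constant. Fix $n\ge m$ and a model $\omega$ of order $r$. Put $\varepsilon=\mathbb H(n,\omega)-\mathbb H_\infty$ and $\tau=4m\sqrt\varepsilon$. We will derive a contradiction from $\tau\le\tau_0$, where $\tau_0$ is a small constant. This gives $\varepsilon\ge cM^{-8}$, which is the required bound. We write $\bar f_a$ and $\kappa_a$ for $\bar f_{\theta_a}$ and $\kappa_{\theta_a}$.

**Step 1: in some square, the optimal labelling looks like a sample from the model.** Define $\widehat X$, $S$ and the boxes $B_j$ as in the proof of Theorem 3.1. Let $\mathbb P$ be the law of $(\widehat X,Z_{\Lambda_n})$, and let
$$\mathbb Q(x,\mathrm dz)=\mu_n(x)\prod_v\bar f_{x_v}(z_v)P^\star(\mathrm dz_v).$$
Since $\widehat X$ is a function of $Z$,
$$\varepsilon n^2=KL(\mathbb P\|\mathbb Q)+\mathbb E\sum_v\log(1/\kappa_{\widehat X_v}).$$

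Under $\mathbb Q$, the pairs $(x_{B_j},z_{B_j})$ are independent given $x_S$. Hence $KL(\mathbb P\|\mathbb Q)$ is at least the sum over $j$ of the conditional divergences of these pairs given $x_S$. At least $(n/4m)^2$ of the boxes are full squares of side $m$. For one of these squares, say $B$, the conditional divergence plus $\mathbb E\sum_{v\in B}\log(1/\kappa_{\widehat X_v})$ is at most $\tau^2$.

Let $\widetilde{\mathbb Q}$ be the law of $(x_S,x_B,z_B)$ obtained by drawing $x_S$ from $\mathbb P$, and then $(x_B,z_B)$ from $\mathbb Q(\cdot\mid x_S)$. By Pinsker's inequality, $\widetilde{\mathbb Q}$ is within total variation distance $\tau$ of the corresponding marginal of $\mathbb P$. This has two consequences.

* With $\widetilde{\mathbb Q}$-probability at least $1-\tau-2\tau^2/\Delta$, all emission parameters used in $B$ are regular.
* Under $\mathbb P$, $x_B$ is a function $\varphi(x_S,z_B)$, namely the first conditional maximizer. Under $\widetilde{\mathbb Q}$, the posterior probability of $\varphi(x_S,z_B)$ therefore has mean at least $1-\tau$. By Markov's inequality, with $\widetilde{\mathbb Q}$-probability at least $1-3\tau$,
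$$\widetilde{\mathbb Q}(x_B\mid x_S,z_B)\ge1/2.\tag{5.2}$$

**Step 2: the log-likelihood of every region is bounded by its perimeter.** Cut $B$ into $M^2$ squares of side $b$, indexed by $\Lambda_M$. For $A\subset\Lambda_M$, let $\bar A$ be the union of the corresponding squares. Let $A'$ be the set of sites of $\Lambda_n\setminus\bar A$ adjacent to $\bar A$, so that $|A'|\le b|\partial A|$. Define
$$
L_A=\log\mu_n(x_{\bar A}\mid x_{A'})+\sum_{v\in\bar A}\log\bar f_{x_v}(z_v),\qquad F_A=\sum_{y}\mu_n(y\mid x_{A'})\prod_{v\in\bar A}\bar f_{y_v}(z_v),
$$
where $y$ ranges over the labellings of $\bar A$. Then $e^{L_A}\le F_A$.

Under $\mathbb P$, the $z_v$ are i.i.d. with law $P^\star$. Bounding $F_A$ by its sum over all values of $x_{A'}$ gives $\mathbb E_{\mathbb P}F_A\le r^{b|\partial A|}$. Hence
$$\mathbb P\big(L_A>b|\partial A|(1+\log r)\big)\le e^{-b|\partial A|}.$$
Under $\widetilde{\mathbb Q}$, given the labels outside $\bar A$, the vector $z_{\bar A}$ has density $F_A$ with respect to the product of the $P^\star$. Hence
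$$\widetilde{\mathbb Q}\big(F_A<e^{-b|\partial A|}\big)\le e^{-b|\partial A|}.$$

The ratio $e^{L_A}/F_A$ is the posterior probability of $x_{\bar A}$ given $z_B$ and the labels outside $\bar A$. It is at least the posterior probability in (5.2), simultaneously for all $A$. Finally,
$$\sum_{A\ne\emptyset}e^{-b|\partial A|}\le(1+e^{-b})^{4M^2}-1,$$
which tends to $0$ as $M$ grows. Take $\tau_0$ small and $K_1$ large. Then, with $\widetilde{\mathbb Q}$-probability at least $0.9$, all parameters used in $B$ are regular and
$$
-2b|\partial A|\le L_A\le b|\partial A|(1+\log r)\qquad\text{for all nonempty }A\subset\Lambda_M.\tag{5.3}
$$

**Step 3: the fluctuations are too large.** Under $\widetilde{\mathbb Q}$, draw a second copy $z'_B$, independent of $z_B$ given the labels. With probability at least $0.8$, the labels in $B$ are regular and (5.3) holds for both copies. Fix regular labels for which (5.3) holds for both copies with conditional probability at least $0.8$. For $w\in\Lambda_M$, put
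$$\zeta_w=\frac1b\sum_{v\in\text{square }w}\big[\log\bar f_{x_v}(z_v)-\log\bar f_{x_v}(z'_v)\big].$$
The prior term in $L_A$ cancels between the two copies. So $\|\zeta\|_M\le3+\log r$ with probability at least $0.8$.

The $\zeta_w$ are independent and centred. By (5.1), their variances $\sigma_w^2$ lie in $[c,K]$. We use the mean central limit theorem (Goldstein, 2010): a sum of independent centred variables $X_i$, with total variance $\sigma^2$, is within Wasserstein-1 distance $\sigma^{-2}\sum_i\mathbb E|X_i|^3$ of $\mathcal N(0,\sigma^2)$. We can therefore couple $\zeta$ with $\Gamma$ so that
$$\sum_w\mathbb E|\zeta_w-\sigma_w\Gamma_w|\le KM^2/b=K/M.$$
It follows that $\|(\sigma_w\Gamma_w)_w\|_M\le4+\log r$ with probability at least $0.7$. By Gaussian concentration, its mean is at most $K+\log r$.

On the other hand, $(\sigma_w\Gamma_w)_w$ has the law of $(\min_w\sigma_w)\Gamma$ plus an independent centred vector. By Jensen's inequality and Lemma 4.2, the same mean is at least
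$$c(\log M)^{3/4}\ge cK_1^{3/4}\log r.$$
For large $K_1$ this is a contradiction. ∎

## 6 Proof of the upper bound of Theorem 3.3

For every large integer $b$, we build a model with at most $e^{Kb}$ states such that
$$\limsup_n\mathbb H(n,\omega)\le\mathbb H_\infty+K\exp(-cb^{\alpha_d}).$$
Taking $b=\lfloor(\log r)/K\rfloor$ then proves the bound for large $r$. Small values of $r$ are absorbed in the constant.

### 6.1 A hash function computed by local constraints

Let $\mathcal U$ be a finite alphabet with at least four letters, identified with $\{0,\dots,|\mathcal U|-1\}$. A *word* is an element of $\mathcal U^{\Lambda_b}$. Let $q$ be a prime with $|\mathcal U|^b\le q\le2|\mathcal U|^b$, so that $q>4b$.

A *register* assigns an element of $\mathbb F_q^{4^{d-1}}$ to each site of $\Lambda_b$. We regard a word as a register. Given a register $R$ and arbitrary maps $\phi_v$, a *line operation* in direction $j$ produces the register
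$$R'(v)=\sum_{v'}\phi_{v'}(R(v')),$$
where $v'$ runs over the line through $v$ in direction $j$.

This relation can be enforced by single-site and nearest-neighbour constraints, with one auxiliary register holding the partial sums along each line. We require that the partial sums start and update correctly, that $R'$ equal the partial sum at the last site, and that $R'$ be constant along the line. Given $R$, these constraints have exactly one solution.

The next construction follows the principle of Siegel (2004): expand the key, then look up random tables.

**Lemma 6.1.** *There is a random map $h:\mathcal U^{\Lambda_b}\to\mathbb F_q^{b^{d-1}}$ whose values at any four distinct words are independent and uniform. For any axis $i$, it is computed by at most $2d$ line operations. The last register is constant along axis $i$ and holds one coordinate of $h$ on each line, in a layout that does not depend on the realization of $h$.*

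*Proof.* One line operation packs the $b$ letters on each line in direction $d$ into an element of $\mathbb F_q$, by expansion in base $|\mathcal U|$. Regard the resulting array as the coefficients of a polynomial $Y_{\mathbf u}$ in $d-1$ variables, of degree less than $b$ in each. The map $\mathbf u\mapsto Y_{\mathbf u}$ is injective. Let $\mathcal G=\{1,\dots,4b\}^{d-1}$, and let $T_p:\mathbb F_q\to\mathbb F_q$, $p\in\mathcal G$, be independent uniformly random functions. Define
$$h(\mathbf u)_a=\sum_{p\in\mathcal G}p^a\,T_p(Y_{\mathbf u}(p)),\qquad a\in\{0,\dots,b-1\}^{d-1},$$
where $p^a=\prod_lp_l^{a_l}$.

Take four distinct words, with polynomials $Y_1,\dots,Y_4$. A nonzero linear form in their hash values equals
$$\sum_{l=1}^4\sum_{p\in\mathcal G}Q_l(p)\,T_p(Y_l(p)),$$
where the $Q_l$ are polynomials of degree less than $b$ in each variable and, say, $Q_1\ne0$. The polynomial $Q_1\prod_{l>1}(Y_1-Y_l)$ is nonzero and has degree less than $4b$ in each variable. So it is nonzero at some $p\in\mathcal G$. For this $p$, the uniform variable $T_p(Y_1(p))$ appears exactly once in the form, with a nonzero coefficient. Every nonzero linear form is thus uniform, and so the four values are jointly uniform.

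Evaluation on $\mathcal G$ is a tensor product of $d-1$ matrices of size at most $4b\times4b$, and so is the final summation. Store an array indexed by $\mathcal G$, padded with zeros if needed, in a register that is constant along one axis. Each of the $d-1$ indices runs along one of the other axes, and a site with coordinate $v_j$ on that axis holds the index values $v_j,v_j+b,v_j+2b,v_j+3b$.

Suppose that the register is constant along axis $i'$ and that a given index runs along axis $j$. One line operation in direction $j$ applies any matrix to that index: site $v$ uses the rows $v_{i'}+b\{0,1,2,3\}$ and the columns $v_j+b\{0,1,2,3\}$. The result is constant along axis $j$, and the new index runs along axis $i'$. The two tensor products thus take $2(d-1)$ operations, with the tables $T_p$ absorbed in the maps $\phi_v$. One more operation, with the identity matrix, makes the result constant along axis $i$ if necessary. ∎

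### 6.2 The model

Let $\Theta_0$ be the support of $\pi^\star$. It has at least two points, by A3. Take $\mathcal U=\Theta_0\times\{0,1\}$ and $\pi=\pi^\star\otimes\mathrm{Bernoulli}(t)$, with $t\in[1/4,1/2]$. The extra bit serves only to tune an entropy. For $u=(\theta,a)$, put $f_u=f_\theta$ and $\rho_z(u)=\pi(u)f_u(z)$.

Let $(U,Z_0)$ have law $\rho_z(u)P^\star(\mathrm dz)$. By (2.1), $U$ has law $\pi$. Define
$$I=\mathbb E\log f_U(Z_0),\qquad \bar H=-\mathbb E\log\rho_{Z_0}(U)=H(\pi)-I .$$
By A3, $I>0$, and $I$ does not depend on $t$. Moreover $\bar H$ is the sum of a nonnegative constant and the entropy of the extra bit, and $1/2\le\bar H\le\log|\mathcal U|$. We extend $\pi$ and $\rho$ to words by taking products.

Let $V=b^d$. We choose the parameters as follows.

* Choose $t$ so that $W=e^{V\bar H}$ is a power of $q$. This is possible for large $b$, since $V\bar H$ covers an interval of length $cV$ while $\log q\le Kb$.
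* Call a word *typical* if $W\pi(\mathbf u)\le e^{-VI/2}$. By Hoeffding's inequality, the atypical words have $\pi$-mass at most $e^{-c_0V}$, for a constant $c_0\in(0,I/2]$.
* Put $\delta=\min\{c_0/(7d+9),\,1/(2d)\}$, and let $N$ be the largest power of $q$ not exceeding $e^{\delta V}$. For large $b$, $\log N\ge\delta V/2$. Also $N^d\le W\le q^{b^{d-1}}$.
* Put $M=\lfloor\exp(c_1b^{\alpha_d})\rfloor$, where the constant $c_1$ is small enough that $M^{d+1}\le N^{1/4}$. It will be reduced once more below.

Take $2d+1$ independent maps from Lemma 6.1 and keep only their first coordinates. We obtain $h_0$, with $W/N^d$ possible values, and $h_{\pm1},\dots,h_{\pm d}$, with $N$ possible values each. The joint map $h$ is four-wise independent and uniform on a set of size
$$D=WN^d.$$
Call a word a *tile* if $h_0(\mathbf u)=0$. Its *colour* on the face $\pm i$ is $h_{\pm i}(\mathbf u)$.

A state of the model consists of a position in $\Lambda_b$, a letter $u$, and the contents at that position of all the registers used to compute $h$. The maps $h_{\pm i}$ are computed with their output constant along axis $i$. There are at most $b^d|\mathcal U|q^K\le e^{Kb}$ states. A state with letter $u=(\theta,a)$ has weight $\pi(u)$ and emission parameter $\theta$.

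We delete the states that violate a single-site constraint or the condition $h_0=0$. The matrices $\psi_i$, with entries in $\{0,1\}$, enforce three rules:

1. A step in direction $i$ adds $e_i$ to the position, modulo $b$.
2. Within a cube, the constraints of the line operations hold.
3. Across a face in direction $i$, the output of $h_{+i}$ agrees site by site with the output of $h_{-i}$ in the next cube.

This is a homogeneous nearest-neighbour model. Its admissible configurations are the arrangements of tiles on a translate of the grid of cubes in which adjacent colours match. On a complete cube, the word determines all the registers.

### 6.3 Choice of the tiles

For a word $\mathbf u$ and observations $\mathbf z$ on a cube, define
$$\xi(\mathbf u,\mathbf z)=\log\big(W\rho_{\mathbf z}(\mathbf u)\big).$$
Then $|\xi|\le KV$. The *level* of $(\mathbf u,\mathbf z)$ is $\xi$ rounded up to a multiple of $1/M$. Let $\mathcal J$ be the set of multiples of $1/M$ in $[-d\log N,d\log N]$, so that $|\mathcal J|\le N$.

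For a vector $\beta$ of $2d$ colours, put $\chi_{\mathbf u,\beta}=D\,\mathbf 1\{h(\mathbf u)=(0,\beta)\}$. For $j\in\mathcal J$, put
$$p_j(\mathbf z)=\sum\rho_{\mathbf z}(\mathbf u),\qquad Y_{\beta,j}(\mathbf z)=\sum\rho_{\mathbf z}(\mathbf u)\,\chi_{\mathbf u,\beta},$$
where both sums run over the typical words $\mathbf u$ such that $(\mathbf u,\mathbf z)$ has level $j$. Below, $\mathbb E$ is the expectation over the observations, with $h$ fixed. Let $\eta=N^{-3}$.

**Lemma 6.2.** *For large $b$, some realization of $h$ satisfies, for all $\beta,\beta'$ and all $j,j'\in\mathcal J$:*

*(a)* $\big|\sum_{\mathbf u}\pi(\mathbf u)\chi_{\mathbf u,\beta}-1\big|\le\eta$;

*(b)* $|\mathbb EY_{\beta,j}-\mathbb Ep_j|\le\eta$;

*(c)* $\mathbb E[Y_{\beta,j}Y_{\beta',j'}]\le\mathbb E[p_jp_{j'}]+\eta+\mathbf 1\{\beta=\beta',\,j=j'\}\,N^de^j(\mathbb Ep_j+\eta)$.

*Proof.* Over the choice of $h$, each $\chi_{\mathbf u,\beta}$ has mean $1$ and variance at most $D$. For typical words,
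$$D\pi(\mathbf u)\le\lambda:=N^de^{-c_0V}.$$
So any sum $\sum a_{\mathbf u}\chi_{\mathbf u,\beta}$ over typical words, with $0\le a_{\mathbf u}\le\pi(\mathbf u)$, has variance at most $\lambda$. Since $\mathbb E\rho_{\mathbf Z}(\mathbf u)=\pi(\mathbf u)$, this applies to $\mathbb EY_{\beta,j}$. It also applies to the typical part of the sum in (a). The atypical part of that sum is nonnegative, with mean at most $e^{-c_0V}$.

For (c), write
$$\math@bb E[Y_{\beta,j}Y_{\beta',j'}]=\sum_{\mathbf u,\mathbf u'}R(\mathbf u,\mathbf u')\,\chi_{\mathbf u,\beta}\,\chi_{\mathbf u',\beta'}.$$
The sum is over typical words, and $R(\mathbf u,\mathbf u')$ is the expectation of $\rho_{\mathbf Z}(\mathbf u)\rho_{\mathbf Z}(\mathbf u')$ on the event that the two levels are $j$ and $j'$.

The terms with $\mathbf u=\mathbf u'$ vanish unless $\beta=\beta'$ and $j=j'$. At level $j$ we have $D\rho_{\mathbf z}(\mathbf u)\le N^de^j$, so in that case they contribute at most $N^de^j\,\mathbb EY_{\beta,j}$. Together with (b), this gives the last term of (c).

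In the terms with $\mathbf u\ne\mathbf u'$, expand $\chi=1+\bar\chi$. The constant part is at most $\mathbb E[p_jp_{j'}]$. The row and column sums of $R$ are bounded by $\pi$, so each of the two linear parts has second moment at most $\lambda$. By four-wise independence, the terms of the quadratic part are centred, and are uncorrelated for distinct unordered pairs of words. Its second moment is thus at most $2D^2\sum R^2$. Now $\sum R\le1$ and $R(\mathbf u,\mathbf u')\le\pi(\mathbf u)N^d/W$, so this is at most $2N^{2d}\lambda$.

By the Chebyshev and Markov inequalities, each required estimate fails with probability at most $KN^{3d+6}e^{-c_0V}$. There are at most $3N^{4d+2}$ estimates. By the choice of $\delta$, the total failure probability is at most $Ke^{-\delta V}<1$. ∎

We fix such an $h$. The same tiles are used in every cube, and from now on the only randomness comes from the observations.

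### 6.4 Tiling a block of $M^d$ cubes

Index the cubes of a block by $w\in\Lambda_M$, and let $\mathbf Z_w$ be their observations.

**Lemma 6.3.** *If $c_1$ is small enough, then with probability at least $1-K/M$ there are matching tiles $(\mathbf u_w)_{w\in\Lambda_M}$ such that*
$$\sum_w\xi(\mathbf u_w,\mathbf Z_w)\ge-KVM^{d-1}.$$

*Proof.* Call a field of levels $\mathbf j$ *balanced* if $\|\mathbf j\|_M\le\frac14\log N$. Its entries then belong to $\mathcal J$.

*Balanced fields are likely.* Draw the pairs $(\mathbf U_w,\mathbf Z_w)$ with i.i.d. coordinates distributed as $(U,Z_0)$. Each $\xi_w=\xi(\mathbf U_w,\mathbf Z_w)$ is a sum of $V$ independent bounded variables, which are centred by the choice of $W$. A bounded centred variable is dominated in the convex order by a multiple of a random sign, and hence by a multiple of a standard Gaussian. So there is a constant $K_2$ such that
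$$\mathbb E\Phi(\xi)\le\mathbb E\Phi(K_2\sqrt V\,\Gamma)\qquad\text{for every convex }\Phi.$$
Apply this to $\Phi(a)=\big(\|a\|_M/(K_2\sqrt V)-y\big)_+$, with $y=\mathbb E\|\Gamma\|_M+\sqrt{2\log M}$. Gaussian concentration and Markov's inequality give
$$\mathbb P\big(\|\xi\|_M>K_2\sqrt V(y+1)\big)\le1/M .$$
By Lemma 4.2,
$$K_2\sqrt V(y+1)\le K\sqrt V(\log M)^{d/(2\alpha_d)}\le Kc_1^{d/(2\alpha_d)}V.$$
For small $c_1$ and large $b$, this is at most $\frac14\log N-1$. Rounding changes the norm by at most $1$, because $|A|\le M|\partial A|$. All the words are typical except with probability $M^de^{-c_0V}\le1/M$. Therefore
$$\sum_{\mathbf j\text{ balanced}}\ \prod_w\mathbb Ep_{j_w}\ge1-2/M.\tag{6.1}$$

*First moment.* Let $\mathcal E$ be the set of edges of $\mathbb Z^d$ that touch $\Lambda_M$. A colouring $\boldsymbol\beta$ of $\mathcal E$ with $N$ colours prescribes the colours $\beta_w$ of every cube. Define
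$$\mathcal Y=N^{-|\mathcal E|}\sum_{\boldsymbol\beta}\ \sum_{\mathbf j\text{ balanced}}\ \prod_wY_{\beta_w,j_w}(\mathbf Z_w).$$
The $\mathbf Z_w$ are independent and $\sum_j\mathbb Ep_j\le1$. So Lemma 6.2(b) and (6.1) give
$$\mathbb E\mathcal Y\ge\sum_{\mathbf j\text{ balanced}}\ \prod_w(\mathbb Ep_{j_w}-\eta)_+\ge1-\frac2M-M^d|\mathcal J|\eta\ge1-\frac3M .$$

*Second moment.* Expand $\mathcal Y^2$ and apply Lemma 6.2(c) in each cube. Expand the resulting product according to the set $A$ of cubes in which the last term of (c) is chosen.

The two colourings must agree on all the edges that touch $A$, and there are $d|A|+|\partial A|/2$ such edges. Averaging over both colourings therefore produces the factor $N^{-d|A|-|\partial A|/2}$. Since $\mathbf j$ is balanced,
$$\prod_{w\in A}N^de^{j_w}\le N^{d|A|+|\partial A|/4}.$$
After this bound we drop the balance restrictions. The remaining factors, summed over the levels, give at most $1+|\mathcal J|^2\eta\le1+1/N$ per cube. As $A$ is determined by $\partial A\subset\mathcal E$ and $|\mathcal E|\le2dM^d$,
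$$
\mathbb E\mathcal Y^2\le\Big(1+\frac1N\Big)^{M^d}\sum_{A\subset\Lambda_M}N^{-|\partial A|/4}\le\Big(1+\frac1N\Big)^{M^d}\big(1+N^{-1/4}\big)^{2dM^d}\le1+\frac KM .
$$

Hence $\mathbb P(\mathcal Y>0)\ge(\mathbb E\mathcal Y)^2/\mathbb E\mathcal Y^2\ge1-K/M$. On this event there are matching tiles whose levels are balanced. Applying the balance condition to $A=\Lambda_M$ gives
$$\sum_w\xi(\mathbf u_w,\mathbf Z_w)\ge-\tfrac d2M^{d-1}\log N-M^{d-1}\ge-KVM^{d-1}.\qquad∎$$

### 6.5 End of the proof

Keep $b$ fixed and let $n\to\infty$.

*The partition function.* There are $b^d$ possible translates of the grid of cubes. For each of them, all but $O(n^{d-1})$ sites lie in complete cubes. There are $n^d/V+O(n^{d-1})$ such cubes, and they have $dn^d/V+O(n^{d-1})$ faces to colour. By Lemma 6.2(a), the tiles with prescribed colours have total weight at most $(1+\eta)/D$. Since $N^d/D=1/W$,
$$\log\mathcal Z_n\le\frac{n^d}V(\eta-\log W)+O(n^{d-1}).\tag{6.2}$$

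*A good labelling.* Cover $\Lambda_n$ by cubes. Group them into blocks of $M^d$ cubes, separated by corridors one cube wide. In each block contained in $\Lambda_n$ for which the event of Lemma 6.3 occurs, use the tiles that it provides. Distinct blocks share no face, so there is no conflict. Colour the remaining faces arbitrarily. By Lemma 6.2(a), a tile exists for every vector of colours, so all remaining cubes can be filled. Let $x$ be the resulting admissible labelling, restricted to $\Lambda_n$, and let $u_v$ be its letters.

The corridors and the failed blocks contain an expected fraction at most $K/M$ of the cubes, and $\xi\ge-KV$ in each of these cubes. Together with Lemma 6.3, this gives
$$\mathbb E\sum_{v\in\Lambda_n}\log\big[\pi(u_v)f_{u_v}(Z_v)\big]\ge-\frac{n^d}V\log W-\frac{Kn^d}M-O(n^{d-1}).$$
Subtract (6.2), and recall that $g_\theta=f_\theta\,g_{\pi^\star}$. The terms in $\log W$ cancel, and we obtain
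$$\limsup_n\mathbb H(n,\omega)\le\mathbb H_\infty+\frac KM+\eta\le\mathbb H_\infty+K\exp(-c_1b^{\alpha_d}).$$
This completes the proof of Theorem 3.3. ∎

## References

Aizenman, M. and Wehr, J. (1990). Rounding effects of quenched randomness on first-order phase transitions. *Comm. Math. Phys.* 130, 489–528.

Allahverdyan, A. and Galstyan, A. (2011). Comparative analysis of Viterbi training and maximum likelihood estimation for HMMs. *Advances in Neural Information Processing Systems* 24. arXiv:1312.4551.

Berger, T. (1971). *Rate Distortion Theory*. Prentice-Hall.

Besag, J. (1986). On the statistical analysis of dirty pictures. *J. Roy. Statist. Soc. B* 48, 259–302.

Biernacki, C., Celeux, G. and Govaert, G. (2000). Assessing a mixture model for clustering with the integrated completed likelihood. *IEEE Trans. Pattern Anal. Mach. Intell.* 22, 719–725.

Biernacki, C. and Govaert, G. (1997). Using the classification likelihood to choose the number of clusters. *Computing Science and Statistics* 29, 451–457.

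Bravyi, S., Poulin, D. and Terhal, B. (2010). Tradeoffs for reliable quantum information storage in 2D systems. *Phys. Rev. Lett.* 104, 050503.

Bryant, P. and Williamson, J. A. (1978). Asymptotic behaviour of classification maximum likelihood estimates. *Biometrika* 65, 273–281.

Celeux, G. and Govaert, G. (1992). A classification EM algorithm for clustering and two stochastic versions. *Comput. Statist. Data Anal.* 14, 315–332.

Ding, J. and Wirth, M. (2023). Correlation length of the two-dimensional random field Ising model via greedy lattice animal. *Duke Math. J.* 172, 1781–1811.

Dumont, T. (2022). Adaptive clustering by minimization of the mixing entropy criterion. arXiv:2203.11517.

Fisher, D. S., Fröhlich, J. and Spencer, T. (1984). The Ising model in a random magnetic field. *J. Stat. Phys.* 34, 863–870.

Goldstein, L. (2010). Bounds on the constant in the mean central limit theorem. *Ann. Probab.* 38, 1672–1689.

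Hayden, P., Nezami, S., Qi, X.-L., Thomas, N., Walter, M. and Yang, Z. (2016). Holographic duality from random tensor networks. *J. High Energy Phys.* 2016(11), 009.

Imry, Y. and Ma, S.-K. (1975). Random-field instability of the ordered state of continuous symmetry. *Phys. Rev. Lett.* 35, 1399–1401.

Külske, C. (2003). Concentration inequalities for functions of Gibbs fields with application to diffraction and random Gibbs measures. *Comm. Math. Phys.* 239, 29–51.

Lakshmanan, S. and Derin, H. (1989). Simultaneous parameter estimation and segmentation of Gibbs random fields using simulated annealing. *IEEE Trans. Pattern Anal. Mach. Intell.* 11, 799–813.

Leighton, T. and Shor, P. (1989). Tight bounds for minimax grid matching with applications to the average case analysis of algorithms. *Combinatorica* 9, 161–187.

Lember, J. and Koloydenko, A. (2008). The adjusted Viterbi training for hidden Markov models. *Bernoulli* 14, 180–206.

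Lindsay, B. G. (1983). The geometry of mixture likelihoods: a general theory. *Ann. Statist.* 11, 86–94.

Merhav, N. and Ephraim, Y. (1991). Maximum likelihood hidden Markov modeling using a dominant sequence of states. *IEEE Trans. Signal Process.* 39, 2111–2115.

Siegel, A. (2004). On universal classes of extremely random constant-time hash functions. *SIAM J. Comput.* 33, 505–543.

Slepian, D. and Wolf, J. K. (1973). Noiseless coding of correlated information sources. *IEEE Trans. Inform. Theory* 19, 471–480.

Tabor, J. and Spurek, P. (2014). Cross-entropy clustering. *Pattern Recognition* 47, 3046–3059.

Viterbi, A. J. and Omura, J. K. (1974). Trellis encoding of memoryless discrete-time sources with a fidelity criterion. *IEEE Trans. Inform. Theory* 20, 325–332.

Zhou, G. and Zhang, Z. (2002). On the redundancy of trellis lossy source coding. *IEEE Trans. Inform. Theory* 48, 205–218.
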